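# When Is Dependency-Guided Named Entity Recognition Efficient? Short Arcs, Projectivity and the Constant Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependency-guided model of named entity recognition considers only *valid spans*, those traced out by a chain of dependency arcs. Over uniformly random trees on $n$ words there are at most $\mathrm en$ such spans on average. Real trees, however, have short arcs and are mostly projective. We ask whether the linear bound survives these two properties, and show that it survives each one but not both. Under any summable, non-increasing weighting of arc lengths that permits non-adjacent arcs, the number of valid spans per word has a finite limit. This limit always exceeds 4, and 4 is best possible. For uniformly random projective trees the limit is exactly 4. For any distribution on projective trees that depends only on arc lengths, with mean arc length $\bar\ell$, the expected count is at least $2(n-1)^2\,4^{-\bar\ell}$, and this is sharp.

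## Introduction

Semi-Markov conditional random fields (Sarawagi and Cohen 2004) recognize named entities by scoring spans, of which a sentence has quadratically many. The dependency-guided model (DGM) of Jie, Muis, and Lu (2017) keeps a span only if the tree path from its first word to its last always moves right. They proved that a uniformly random tree has $n(1+1/n)^{n-1}\le \mathrm en$ such spans on average. Inference therefore takes linear time on average, with no cap on entity length.

A uniformly random tree has arcs of mean length $(n+1)/3$ and many crossings. Compare "*Regulators in Brussels fined banks from Spain*". One arc joins "*Regulators*" to "*fined*", all others join neighbors, and no arcs cross. Five of the seven words lie beneath no arc, and any two of these five delimit a valid span.

This raises two questions: 1) does the average remain linear when arcs are short, when trees are projective, and when both hold, and 2) if it does, what replaces $\mathrm e$? Our contributions are as follows:

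- With short arcs alone, the average is linear and 4 is the sharp lower bound on the constant. For weights proportional to $q^{\text{length}}$ the constant is $(1+1/q)^2$ (Theorem 1).
- With projectivity alone, we give an exact formula, which is at most $4n-3$ and asymptotic to $4n$ (Theorem 2).
- With both, we prove a sharp trade-off between arc length and the number of valid spans. Every exponential length penalty, however weak, makes the average quadratic (Theorem 3).

## Related Work

The closest result is the theorem of Jie, Muis, and Lu (2017). Their proofs treat the uniform distribution, and they support the projective case by corpus counts. Length penalties were used in parsing by Eisner and Smith (2005). Exponential models of dependency length were studied by Ferrer-i-Cancho (2004) and by Petrini and Ferrer-i-Cancho (2022).

Spanning trees of regular graphs of growing degree converge locally to a critical Poisson tree conditioned to survive (Nachmias and Peres 2022). There a vertex starts $k+1$ paths of length $k$ on average. This suggests the value $\sum_k(k+1)2^{-k}=4$ for very flat weights, but gives no inequality for fixed weights. Tang and Zhang (2026) obtained a sharp upper bound on the expected number of two-edge paths in spanning trees of regular graphs. Our treatment of two-arc chains uses the same electrical tools, but we need a lower bound, for monotone paths of all lengths.

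Our decomposition of projective trees is classical (Eisner 1996; Flajolet and Noy 1999), and Theorem 2 is a short computation with it. Okoth and Wagner (2015) enumerated noncrossing trees with edges oriented by label, in which valid spans are directed paths.

## Background

### Valid Spans

**Definition 1.** A *chain* is a set $A=\{x_0<\dots<x_k\}$, $k\ge0$, together with the undirected arcs $x_{i-1}x_i$. The span $[x_0,x_k]$ is *valid* if the tree contains such a chain.

Paths in a tree are unique, so valid spans correspond bijectively to chains in the tree. With $V$ valid spans and label set $T$, DGM inference takes time $\Theta(V|T|^2)$.

### Weighted Spanning Trees

Give the pairs of a finite interval $I$ symmetric weights $p_{x-y}\ge 0$, with $p_1>0$. Draw a spanning tree with probability proportional to the product of its weights. For $f$ supported in $I$ with sum zero, put

$$\mathcal E_I(F)=\sum_{\{x,y\}\subseteq I}p_{x-y}(F(x)-F(y))^2,\qquad \|f\|_I^2=\sup_F\Big(2\sum_xf(x)F(x)-\mathcal E_I(F)\Big).$$

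This Euclidean norm decreases as $I$ grows. The quantity $\|\delta_x-\delta_y\|_I^2$ is the effective resistance, which satisfies the triangle inequality (Lyons and Peres 2016).

By the transfer current theorem (Burton and Pemantle 1993), the tree contains the chain $A$ with probability

$$P_I(A)=\prod_{i=1}^kp_{x_i-x_{i-1}}\cdot\det\big(\langle e_i,e_j\rangle_I\big),\qquad e_i=\delta_{x_i}-\delta_{x_{i-1}}.\tag1$$

We use two standard consequences. By *Fischer's inequality*, if a chain is cut into subchains, its probability is at most the product of theirs. By *Foster's identity*, the sum of weight times resistance over all pairs is $|I|-1$. The latter holds on any finite connected weighted graph.

## Our Model

An arc of length $a$ has weight $\mu_a\ge0$, with $\mu_1>0$. A rooted tree on $n$ words has probability proportional to the product of its arc weights.

In the *unrestricted model* all trees are allowed, so the root can be ignored. In the *projective model* no two arcs cross, and the root lies strictly beneath no arc. Let $V_n$ and $V_n^{\rm proj}$ be the expected numbers of valid spans. The earlier theorem concerns $V_n$ with constant weights.

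## Time Complexity

### Short Arcs

**Theorem 1.** *Let $\mu$ be a non-increasing probability distribution on $\{1,2,\dots\}$ with $m=\sum_a\mu_a^2<1$. Then $c=\lim V_n/n$ exists, and for an absolute constant $C$,*

$$4+\frac m{240}\;\le\;c\;\le\;4+\frac{Cm}{(1-m)^2}.$$

*If $\mu_a=(1-q)q^{a-1}$ with $0<q<1$, then $c=(1+1/q)^2=4/(1-m)^2$.*

The last formula shows that 4 cannot be increased and that the upper bound is sharp up to $C$. If $m=1$, the tree is a path and every span is valid.

We first prove five lemmas. Put $p_x=\mu_{|x|}/2$ and $p_0=0$. Let $\phi+i\sigma=\sum_a\mu_ae^{ia\theta}$, and let $\int$ denote the average over $\theta\in[-\pi,\pi]$. In this subsection, $\mathbb E$ averages over independent lengths $a,b$ with law $\mu$.

Let $\|f\|$ and $P(A)$ be the limits of $\|f\|_I$ and $P_I(A)$ as $I\uparrow\mathbb Z$, and put $R(x)=\|\delta_x-\delta_0\|^2$. The first lemma uses the familiar expected-degree argument for identifying infinite-volume limits (Lyons and Peres 2016, Chapter 10).

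**Lemma 1.** $\|f\|^2=\int|\hat f|^2/(1-\phi)$. *In particular, $\mathbb ER(a)=2$.*

**Proof.** Call the integral $\|f\|_*^2$. It is finite because $1-\phi\ge\mu_1(1-\cos\theta)$. For finitely supported $F$ we have $\mathcal E_I(F)\le\mathcal E_{\mathbb Z}(F)=\int(1-\phi)|\hat F|^2$. Approximating $\hat f/(1-\phi)$ by $\hat F$ in $L^2((1-\phi)\,d\theta)$ gives $\|f\|\ge\|f\|_*$.

Foster's identity gives $\sum_{1\le a<n}(n-a)p_aR(a)\le n-1$, and hence

$$\sum_{a\ge1}p_aR(a)\le1=\sum_{a\ge1}p_a\|\delta_a-\delta_0\|_*^2.$$

So the positive semidefinite form $\|\cdot\|^2-\|\cdot\|_*^2$ vanishes on each $\delta_{x+1}-\delta_x$. These functions span the space. ∎

Let $N_k$ be the sum of $P(A)$ over chains with $k$ arcs starting at 0. Then $N_0=N_1=1$. Define

$$\Gamma=\tfrac12\big(R(a)+R(b)-R(a+b)\big),\qquad\beta=\int\frac{\sigma^2}{1-\phi}.$$

Lemma 1 gives $\mathbb ER(a+b)=2+2\beta$. By Parseval's identity,

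$$\mathbb E\Gamma=1-\beta=\int\frac{1-\phi^2-\sigma^2}{1-\phi}\ge\frac{1-m}2.$$

Equation (1) and Fischer's inequality now yield

$$N_2=1-\tfrac14\mathbb E\Gamma^2\le1-\frac{(1-m)^2}{16},\qquad N_k\le N_2^{\lfloor k/2\rfloor},\qquad\sum_kN_k\le\frac{32}{(1-m)^2}.\tag2$$

**Lemma 2.** $V_n/n\to c:=\sum_kN_k$.

**Proof.** We first control long arcs. Let $R_n^\circ$ be the resistance on a cycle of $2n$ vertices, with pairs weighted by $p$ of their cyclic distance. The fold $x\mapsto\min(x,2n+1-x)$ is two-to-one and does not increase distances. Since $\mu$ is non-increasing, pulling a function back along it multiplies the energy by at most 4. Thus

$$P_{[1,n]}(\{u,u+a\})\le4p_aR_n^\circ(a).$$

Foster's identity on the cycle gives $\sum_{1\le a<n}p_aR_n^\circ(a)\le1$. The test functions of Lemma 1 give $\liminf_n R_n^\circ(a)\ge R(a)$. So every word has at most 4 rightward arcs in expectation. Those longer than $J$ contribute at most $4\sum_{a>J}p_aR(a)+o(1)$, uniformly in the word.

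Let $N_k^n(u)$ be the expected number of $k$-arc chains starting at $u$. By these bounds and Fischer's inequality, $N_k^n(u)\le4^k$, and $N_k^n(u)\to N_k$ as $u,n-u\to\infty$.

Fix $\lambda\in(N_2,1)$. There is an $r$, independent of $n$, such that $N_2^n(u)\le\lambda$ for all but $r$ words. Cut each chain into two-arc pieces and at most one final arc. Each exceptional word starts at most one piece, so

$$N_k^n(u)\le4(16/\lambda)^r\lambda^{\lfloor k/2\rfloor}.$$

Average over $u$ and apply dominated convergence in $k$. ∎

Fix a chain $A$. For $u\notin A$, let $g_u$ be the component of $\delta_u-\delta_{\min A}$ orthogonal to all zero-sum functions supported on $A$. Put $G(u,v)=\langle g_u,g_v\rangle$ and $H(u)=G(u,u)-1$. The finite-interval version $G_I$ is the inverse of the Laplacian with the rows and columns of $A$ deleted, so

$$f^{\mathsf T}G_If=\sup_{F|_A=0}\Big(2\sum_xf(x)F(x)-\mathcal E_I(F)\Big).\tag3$$

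**Lemma 3.** *(i) $H\ge0$, and $|G(u,v)|\le\sqrt{H(u)H(v)}+p_{v-u}$ for $u\ne v$. (ii) Outside $[\min A,\max A]$, $H(u)$ does not decrease as $u$ moves away from $A$. In particular, $R$ is non-decreasing on the positive integers.*

**Proof.** Taking $F=f$ in (3) shows that the matrix $G(u,v)-1_{u=v}-p_{v-u}$ is positive semidefinite. This gives (i).

For (ii) we use polarization (Baernstein and Taylor 1976). Let $u<\min A$, and take $I$ symmetric about $u-\frac12$. Choose $F\ge0$, vanishing on $A$, with $G_I(u,u)=F(u)^2/\mathcal E_I(F)$. In each mirror pair of positions, put the larger value of $F$ on the left.

The new function vanishes on $A$ and is at least $F(u)$ at $u-1$. Its energy is no larger: between any two mirror pairs, same-side weights are at least opposite-side weights, and sorting maximizes the sum of same-side products. Hence $G_I(u-1,u-1)\ge G_I(u,u)$. Let $I\uparrow\mathbb Z$. The right side is symmetric, and $A=\{0\}$ gives the claim about $R$. ∎

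Now extend $A$ at both ends, by $u=\min A-a$ and $v=\max A+b$. Define

$$h_A^-=\mathbb EH(u),\qquad h_A^+=\mathbb EH(v),\qquad\Phi(A)=h_A^-h_A^+-\mathbb E\,G(u,v)^2.$$

Since $G(u,u)\le R(a)$ and $G(v,v)\le R(b)$, we have $0\le h_A^\pm\le1$. For $A=\{0\}$ we have $h_A^\pm=1$ and $G(u,v)=\Gamma$. The next identity is where the constant 4 enters.

**Lemma 4.** *Summing over chains that start at 0,*

$$\sum_AP(A)h_A^\pm=c-2,\qquad\sum_AP(A)\Phi(A)=c-4.$$

**Proof.** Taking Schur complements in (1) gives

$$P(A\cup\{u\})=P(A)\,p_aG(u,u),$$
$$P(A\cup\{u,v\})=P(A)\,p_ap_b\big(G(u,u)G(v,v)-G(u,v)^2\big).$$

Up to translation, the first extension produces every chain with at least one arc exactly once. The second does so for chains with at least two arcs. Therefore

$$c-1=\tfrac12\sum_AP(A)(1+h_A^-),\qquad c-2=\tfrac14\sum_AP(A)\big(1+h_A^-+h_A^++\Phi(A)\big).$$

The first equation also holds for $h_A^+$. Now use $\sum_AP(A)=c$. ∎

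By Lemma 3(i), $\Phi(A)$ could be negative only because of the direct weight $p_{v-u}$. We measure this effect by $\rho=m^{-1}\sum_{a,b}\mu_a\mu_b\mu_{a+b+1}$.

**Lemma 5.** *We have $\rho\le1$ and $\rho(2-\rho)\big(1+\frac12\mu_1\big)\big(1+\frac34\mu_3\big)\le\frac{39}{40}$.*

**Proof.** From $\mu_a\mu_b\le(\mu_a^2+\mu_b^2)/2$ we get $\rho m\le\sum_{j\ge i+2}\mu_i^2\mu_j$. From Cauchy–Schwarz we get $\rho^2m\le\sum_{j\ge i+2}\mu_i\mu_j^2$. Put $s=\mu_1+\mu_2$. Adding the two bounds and using monotonicity,

$$(1-\rho-\rho^2)m\ge\sum_{|i-j|\le1}\mu_i^2\mu_j\ge s(\mu_1^2+\mu_2^2)+3\sum_{i\ge3}\mu_i^3.$$

In particular $\rho\le 1$. The right side is at least $tm$, where $t=s-\frac16$. This is trivial if $t\le0$. Otherwise, the inequalities $3x^3-tx^2\ge-t^2x/12$ and $\mu_1^2+\mu_2^2\ge s^2/2$ show that the difference is at least $(s^2-t^2)/12\ge0$.

Hence $\rho+\rho^2\le\frac76-s$, and

$$\rho(2-\rho)=\tfrac38+\tfrac12(\rho+\rho^2)-\tfrac32(\rho-\tfrac12)^2\le\tfrac{23}{24}-\tfrac s2.$$

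Since $\mu_3\le\mu_2\le\mu_1$, the other two factors have product at most $1+\frac58s+\frac3{32}s^2$. The whole product is thus at most $\frac{23}{24}+\frac s{10}-\frac{s^2}5\le\frac{23}{24}+\frac1{80}<\frac{39}{40}$. ∎

**Proof of Theorem 1.** *Lower bound.* We show that the one-word chain contributes more to Lemma 4 than all other chains can take away.

The triangle inequality and the monotonicity of $R$ give $0\le\Gamma\le\frac12\min(R(a),R(b))$. Hence

$$\Phi(\{0\})=1-\mathbb E\Gamma^2\ge\mathbb E\Big[\frac{R(a)}2\Big(\frac{R(b)}2-\Gamma\Big)\Big]\ge\frac{R(1)}2\,\beta.$$

Testing with multiples of $\delta_1-\delta_0$ gives $R(1)\ge2/(1+p_1)$. Also $\int\sigma^2=m/2$, and $\int\sigma^2\phi=\frac14\sum_{a,b}\mu_a\mu_b\mu_{a+b}\ge\rho m/4$. By Cauchy–Schwarz, $\beta\ge(\int\sigma^2)^2/\int\sigma^2(1-\phi)\ge m/(2-\rho)$. Thus

$$\Phi(\{0\})\ge\frac m{(1+\frac12\mu_1)(2-\rho)}.\tag4$$

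If $|A|\ge2$, then $p_{v-u}\le p_{a+b+1}\le\mu_3/2$, and $\mathbb Ep_{a+b+1}=\rho m/2$. By Lemma 3(ii), $\sqrt{H(u)H(v)}$ is non-decreasing in $a$ and $b$, while $p_{a+b+1}$ is non-increasing. Oppositely monotone functions of independent variables have non-positive covariance (Harris 1960). Squaring Lemma 3(i) and averaging therefore gives

$$\Phi(A)\ge-\rho m\Big(\frac{h_A^-+h_A^+}2+\frac{\mu_3}4\Big).$$

Over these chains, $P(A)$ sums to $c-1$ and $P(A)h_A^\pm$ sums to $c-3$. Substituting in Lemma 4 and rearranging,

$$(c-4)\big(1+\rho m(1+\tfrac14\mu_3)\big)\ge\Phi(\{0\})-\rho m(1+\tfrac34\mu_3)\ge\frac m{120},$$

where the last step uses (4) and Lemma 5. Since $\Phi(\{0\})\le1$, that step also shows that the second factor on the left is at most 2. So $c-4\ge m/240$.

*Upper bound.* For $m>\frac12$, use (2). Otherwise put $\tilde R(x)=\int\phi^2|1-e^{ix\theta}|^2/(1-\phi)$. Then $R(x)=2-2p_x+\tilde R(x)$ for $x\ne0$, the function $\tilde R^{1/2}$ is subadditive, and $\mathbb E\tilde R(a)=m$.

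With $h=(h_A^-+h_A^+)/2\le1$ and $g=\mathbb EG(u,v)$,

$$\Phi(A)\le h^2-g^2\le2h(h-g)=h\big(\mathbb E\|g_u-g_v\|^2-2\big)\le\mathbb E\tilde R(v-u).$$

Also $\Phi(A)\le1$. If $A$ has arc lengths $a_1,\dots,a_k$, it follows that

$$\Phi(A)\le(k+2)\Big(2m+\sum_i\min(1,\tilde R(a_i))\Big).$$

Since $R\le2+\tilde R$, we have $\sum_{a\ge1}p_aR(a)\min(1,\tilde R(a))\le\frac32m$. Lemma 4 and Fischer's inequality now give

$$c-4\le m\sum_k(k+2)\Big(2N_k+\tfrac32\sum_{i=1}^kN_{i-1}N_{k-i}\Big).$$

By (2), $N_k\le(63/64)^{\lfloor k/2\rfloor}$, so the sum is bounded by an absolute constant.

*Geometric weights.* Put $\alpha=q/(1+q)=(1-m)/2$. Summing the geometric series gives

$$\frac1{1-\phi}=2\alpha+\frac{(1-q)^2}{(1+q)(1-\cos\theta)}.$$

The second term is a multiple of the form for the path graph, in which distinct arcs of a chain are orthogonal. So half the Gram matrix in (1) is tridiagonal, with diagonal entries $R(a_i)/2$ and off-diagonal entries $-\alpha$.

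Now $N_k$ is the mean of its determinant over independent $a_i\sim\mu$, and each diagonal entry has mean 1. Hence $N_k=N_{k-1}-\alpha^2N_{k-2}$. Summing over $k\ge2$ gives $c-2=c-1-\alpha^2c$, so $c=\alpha^{-2}$. ∎

### Projective Trees

From now on $N=n-1\ge1$. In a noncrossing tree, the words spanned by an arc induce a subtree. Deleting the arc splits that subtree into a left part and a right part, which are noncrossing trees on consecutive intervals. The *top arcs*, those covered by no other arc, form a chain from the first word to the last. A noncrossing tree $\tau$ is thus an arbitrary sequence of pairs $(\tau_i^-,\tau_i^+)$ of noncrossing trees, one pair per top arc.

To *shuffle* $\tau$, shuffle all the parts recursively, then exchange the two members of each pair independently with probability $\frac12$. This preserves the arc lengths and the endpoints of the top arcs, so it preserves any admissible root. By induction, the result is uniform on the class of trees obtainable from $\tau$ by such exchanges. Shuffling therefore preserves every distribution on projective trees that depends only on the multiset of arc lengths.

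Let $d(e)$ be the number of other arcs covering the arc $e$, and put $M(\tau)=\sum_e2^{-d(e)}$. Then

$$M(\tau)=\sum_iM_i,\qquad M_i=1+\tfrac12\big(M(\tau_i^-)+M(\tau_i^+)\big).$$

Let $Q(\tau)$ be the expected number of valid spans of two or more words after shuffling.

**Lemma 6.** $\displaystyle Q(\tau)=\sum_i\big(1+Q(\tau_i^-)+Q(\tau_i^+)\big)+\sum_{i<j}M_iM_j.$

**Proof.** Let top arc $i$ join $l_i$ to $r_i$. For $l_i\le u<r_i$, the span $[u,r_i]$ is valid exactly when $u=l_i$ or it is a valid span of the right part. These spans extend along the top arcs to give all multiword valid spans ending at the last word. By induction, their expected number is $M_i$ for arc $i$, and $M(\tau)$ in total. The same holds for spans $[l_i,v]$ with $l_i<v\le r_i$.

A multiword valid span within one top arc is either the span of that arc or lies in one of its parts. Any other multiword span has $l_i\le u<r_i$ and $l_j<v\le r_j$ with $i<j$. It is valid exactly when $[u,r_i]$ and $[l_j,v]$ are, and these events are independent. ∎

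Let $\mathsf B,\mathsf M,\mathsf Q$ be the weighted generating functions of $1,M,Q$ over noncrossing trees, with $z$ marking arcs. Write $\mathcal W[F]=\sum_{a\ge1}\mu_az^a[z^{a-1}]F$. The recursions become

$$\mathsf B=\frac1{1-\mathcal W[\mathsf B^2]},\quad\mathsf M=\mathsf B^2\,\mathcal W[\mathsf B^2+\mathsf{BM}],\quad\mathsf Q=\mathsf B^2\,\mathcal W[\mathsf B^2+2\mathsf{BQ}]+\frac{\mathsf M^2}{\mathsf B}.\tag5$$

A projective tree consists of two noncrossing trees that share the root. By Lemma 6,

$$V_n^{\rm proj}=n+\frac{[z^N](2\mathsf{BQ}+\mathsf M^2)}{[z^N]\mathsf B^2}.\tag6$$

**Theorem 2.** *For uniformly random projective trees,*

$$V_n^{\rm proj}=n+N\sum_{k=0}^{N-1}\frac{k+2}2\cdot\frac{\binom{3N+1}{N-1-k}}{\binom{3N+1}{N-1}}\le4n-3,$$

*and $V_n^{\rm proj}/n\to4$.*

**Proof.** Here $\mathcal W[F]=zF$. Then $W=\mathsf B-1$ satisfies $W=z(1+W)^3$ and $zW'=W\mathsf B/(1-2W)$. Solving (5) gives $\mathsf M=W\mathsf B/(1-W)$ and $\mathsf Q=zW'\big(1+W/(1-W)^2\big)$. Hence

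$$2\mathsf{BQ}+\mathsf M^2=zW'\mathsf B\,\frac{2-W}{(1-W)^2}=zW'\mathsf B\sum_{k\ge0}(k+2)W^k.$$

Lagrange inversion gives $[z^N]zW'\mathsf BW^k=\binom{3N+1}{N-1-k}$. Also $N[z^N]\mathsf B^2=2[z^N]zW'\mathsf B$. Substituting in (6) gives the formula.

The ratio of binomial coefficients is at most $2^{-k}$ and tends to $2^{-k}$. Since $\sum_k(k+2)2^{-k-1}=3$, the bound and the limit follow. ∎

### Projective Trees with Short Arcs

**Theorem 3.** *Consider a random projective tree whose probability depends only on its multiset of arc lengths. Let $\bar\ell$ be the expectation of its mean arc length. Its expected number of valid spans is at least*

$$n+2(n-1)^2\,4^{-\bar\ell}.$$

*This bound is attained asymptotically with $\bar\ell$ tending to any given positive integer. In the projective model, $\bar\ell\le\sum_aa^2\mu_a/\mu_1$, so $V_n^{\rm proj}=\Theta(n^2)$ whenever this sum is finite.*

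**Proof.** *Lower bound.* We show by induction that $Q\ge M^2/2$. Both sides vanish for a single word. Write $M_i=1+y$, where $y$ is the average of $M(\tau_i^-)$ and $M(\tau_i^+)$. The induction hypothesis and convexity give

$$1+Q(\tau_i^-)+Q(\tau_i^+)\ge1+y^2\ge\tfrac12M_i^2.$$

By Lemma 6, $Q(\tau)\ge\frac12\sum_iM_i^2+\sum_{i<j}M_iM_j=\frac12M(\tau)^2$.

An arc of length $a$ spans exactly $a$ arcs, itself included. So the mean arc length $\ell(\tau)$ equals the mean of $d(e)+1$ over the arcs. Jensen's inequality gives $M(\tau)\ge N2^{1-\ell(\tau)}$, and hence $Q(\tau)\ge2N^24^{-\ell(\tau)}$. Average over $\tau$, apply Jensen's inequality again, and add the $n$ one-word spans.

*Sharpness.* Fix $k\ge0$ and let $K\to\infty$. Put $a_0=1$, $a_{j+1}=Ka_j+1$ and $N=Ka_k$. Choose uniformly among projective trees having $K^{k-j+1}$ arcs of length $a_j$ for each $0\le j\le k$.

Arcs of equal length cannot nest, so the $K$ longest arcs tile the sentence. An arc of length $a_{j+1}$ covers at most $K$ arcs of length $a_j$. By descending induction on $j$, it covers exactly $K$, and every such arrangement is realizable.

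All but $O(N/K)$ arcs therefore have $d(e)=k$. So $\bar\ell\to k+1$ and $M\sim N2^{-k}$. Lemma 6 gives $Q\le Ka_k^2+M^2/2\sim2N^24^{-(k+1)}$, matching the lower bound.

*Mean length.* Fix two words at distance $a$. In a tree containing the arc between them, replace that arc by the arc of length 1 joining its left and right parts. The tree stays projective with the same root, and its weight is multiplied by $\mu_1/\mu_a$. Each resulting tree has at most $a$ preimages. The arc thus has probability at most $a\mu_a/\mu_1$. Multiply by $a$, sum over the at most $N$ positions and over $a$, and divide by $N$. ∎

## Results and Discussions

The table gives the expected number of valid spans as $n\to\infty$. The upper left entry is due to Jie, Muis, and Lu (2017).

| Arc weights | Unrestricted | Projective |
|---|---|---|
| Constant | $\sim\mathrm en$ | $\sim4n$ |
| $q^a$, with $0<q<1$ | $\sim(1+1/q)^2\,n$ | $\Theta(n^2)$ |
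| Non-increasing, $\mu_2>0$, finite second moment | $\sim cn$, with $4<c<\infty$ | $\Theta(n^2)$ |

### The Role of Crossings

When arcs are short, crossings are what keep DGM efficient. In a projective tree the path from the first word to the last never moves left, so any two of its words delimit a valid span. Crossings allow backward steps, which break long chains. Without them, Theorem 3 shows that a linear average requires

$$\bar\ell\ge\tfrac12\log_2n-O(1).$$

This does not conflict with the timings reported for DGM, which cap spans at eight words. It shows that, for projective trees with short arcs, the cap cannot be dropped without losing the linear guarantee.

### Weaker Penalties

Intermediate growth also occurs. For $\mu_a=1/a$, the operator $\mathcal W$ is integration from 0. With $y=1-3z$, differentiation verifies that the unique power series solution of (5) is

$$\mathsf B=y^{-1/3},\qquad\mathsf M=\tfrac12\big(y^{-1}-y^{-1/3}\big),\qquad\mathsf Q=\tfrac34y^{-5/3}-y^{-4/3}+\tfrac12y^{-1}-\tfrac14y^{-1/3}.$$

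The leading term of $2\mathsf{BQ}+\mathsf M^2$ is $\frac74y^{-2}$. By (6), $V_n^{\rm proj}=\Theta(n^{4/3})$.

## Conclusion

The linear average-case complexity of dependency-guided recognition persists under a length penalty and under projectivity, with 4 as the sharp constant in both cases. When the two are combined it fails, and mean arc length gives a sharp lower bound on the cost. Our models ignore lexical identity and head direction, and we make no empirical claim about particular treebanks. Two questions remain open: whether $c>4$ holds for non-monotone weights, and which penalties are weak enough to keep the projective model linear.
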